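# Optimal Regret for Efficient Linear Submodular Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear submodular bandit, a learner repeatedly selects at most $k$ items. Its expected reward is an unknown nonnegative combination of $d$ monotone submodular functions, each available through a value oracle. Known efficient algorithms for this model observe feedback for individual items. We consider full-bandit feedback, where only the noisy value of the whole set is observed. We show that the best $(1-1/e)$-regret attainable with polynomially many oracle queries over $T$ rounds is $\min\{T^{2/3},\sqrt{kT}\}$, up to factors polynomial in $d$ and $\log(kT)$. The upper bound comes from a polynomial-time algorithm that allows the items to change adversarially between rounds. The lower bound is unconditional, uses a fixed set of items, and applies to every learner making at most $e^{cd}$ queries for a small constant $c$. Since $\sqrt T$ regret is attainable with exponentially many queries, efficiency changes the exponent of the regret.

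## 1 Introduction

Many selection tasks in machine learning reward diversity, so that an item is worth less once similar items have been chosen. A function $f:2^U\to\mathbb R$ captures this effect if it is *submodular*: $f(X\cup\{u\})-f(X)\ge f(Y\cup\{u\})-f(Y)$ whenever $X\subseteq Y$ and $u\notin Y$. It is *monotone* if adding items never lowers its value. For such functions with $f(\emptyset)=0$, the greedy algorithm finds a set of at most $k$ items whose value is at least
$$\alpha_k=1-(1-1/k)^k>1-1/e$$
times the optimum (Nemhauser et al., 1978).

The objective often has to be learned while it is being optimized. Yue and Guestrin (2011) modeled it as a weighted sum of known submodular functions with unknown weights. Their learner sees a noisy marginal gain for every selected item. We study their model when the learner sees a single number per round.

**Definition 1 (Linear submodular bandit with full-bandit feedback).** There is an unknown $\mathbf w\in\mathbb R^d_{\ge0}$ with $\|\mathbf w\|_1\le1$. In round $t=1,\dots,T$, the learner receives a nonempty ground set $U_t$ of at most $n$ items and an oracle for $\mathbf F_t:2^{U_t}\to[0,1]^d$. Both may depend on earlier rounds. Each coordinate of $\mathbf F_t$ is monotone and submodular, and $\mathbf F_t(\emptyset)=\mathbf 0$. A *query* returns $\mathbf F_t(S)$ for a set $S$ of any size. The learner then plays a set $S_t$ with $|S_t|\le k$. It observes $Y_t$, which is $f_t(S_t)=\langle\mathbf w,\mathbf F_t(S_t)\rangle$ plus conditionally $1$-sub-Gaussian noise. With $\mathrm{OPT}_t=\max_{|S|\le k}f_t(S)$, its $\alpha$-regret is
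$$\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}_t-f_t(S_t)\big).$$

This is a linear bandit with one arm per feasible set, so regret $\tilde O(d\sqrt T)$ is attainable if computation is free. The reason to use the benchmark $\alpha=1-1/e$ is that it can be met in polynomial time when $\mathbf w$ is known. This raises the question of whether an efficient learner can reach $\mathrm{poly}(d)\sqrt T$ regret against that benchmark, and if not, what the right rate is.

We answer both parts. (i) We give a polynomial-time algorithm, `Tilted Hedge` (`TH`), whose $(1-1/e)$-regret is $\tilde O(\min\{d^2T^{2/3},d^3\sqrt{kT}\})$, with no dependence on $n$. (ii) We prove a lower bound of $\Omega(\min\{d^{1/3}T^{2/3},\sqrt{kT}\})$ for learners that make at most $e^{cd}$ queries. It already applies when $d$ is polylogarithmic in $T$. (iii) We prove both results for benchmarks below $1-1/e$ as well, where $k$ is replaced by $1/(\alpha_k-\alpha)$. We do not determine the optimal power of $d$.

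### 1.1 Related Work

Yue and Guestrin (2011) obtain $(1-1/e)$-regret $\tilde O(d\sqrt{kT})$ from $k$ observations per round. Later work treats knapsack and multiple constraints (Yu et al., 2016; Takemori et al., 2020), kernel models (Chen et al., 2017) and cascading clicks (Hiranandani et al., 2020). All of these use item-level feedback.

The closest results with full-bandit feedback are reductions from bandit linear optimization to an approximation oracle (Kakade et al., 2009; Garber, 2017; Hazan et al., 2018). They give $T^{2/3}$ regret, even for adversarial weights. However, the action set must be fixed, and the learner must be handed a barycentric spanner of it. Kakade et al. show that an approximation oracle alone does not suffice. Our algorithm needs neither assumption. Hazan et al. ask whether $\sqrt T$ regret is efficiently attainable in their model. Ours is the corresponding question when the learner has no spanner but can query the submodular functions directly.

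Full-bandit submodular maximization has also been studied without linear structure (Streeter and Golovin, 2008; Nie et al., 2022; Wan and Zhang, 2026; Nikolaou and Terzi, 2026), where the regret grows with $n$. Tajdini et al. (2024) prove lower bounds in that setting against a greedy benchmark. Our lower bound is against $\alpha\,\mathrm{OPT}$ itself.

We use several known ideas. The certificate in Section 2.3 is a non-oblivious potential in the sense of Filmus and Ward (2014), and a version based on independent sampling appears in Nikolaou and Terzi (2026). Enclosing a confidence ellipsoid in a cross-polytope is due to Dani et al. (2008). Replacing a point of the simplex by a tuple of samples from it is standard in polynomial optimization (de Klerk et al., 2006). Our lower bound hides an optimal set in the manner of Nemhauser and Wolsey (1978), with a smoothing step in the spirit of Vondrák (2013).

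## 2 Preliminaries

Throughout, $T\ge2$ and $0<\alpha\le1-1/e$. The *slack* of the benchmark is
$$\Delta=\alpha_k-\alpha .$$
Since $e^{-1}(1-1/k)\le(1-1/k)^k\le e^{-1-1/(2k)}$, we always have $\Delta\ge1/(8k)$, and $\Delta=\Theta(1/k)$ when $\alpha=1-1/e$. We write $[m]=\{1,\dots,m\}$ and $S+u=S\cup\{u\}$, and $\mathbf 1_u$ is the point mass at $u$. We drop the index $t$ when discussing one round. Running times count real arithmetic operations and random draws.

### 2.1 Motivating application: recommendation from session outcomes

Suppose that coordinate $i$ of $\mathbf F_t(S)$ measures how well the articles in $S$ cover topic $i$, and $w_i$ is the reader's interest in that topic. The articles change daily. The outcome of interest may be a rating of the whole page or a return visit. Such an outcome cannot be attributed to individual articles, so the feedback is that of Definition 1.

### 2.2 Estimation of the weight vector

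Let
$$\mathbf V_t=d\,\mathbf I+\sum_{s<t}\mathbf F_s(S_s)\mathbf F_s(S_s)^\top,\qquad \hat{\mathbf w}_t=\mathbf V_t^{-1}\sum_{s<t}Y_s\mathbf F_s(S_s),$$
and let $\beta=\sqrt d+\sqrt{2\ln T+d\ln(1+T)}$. The *width* of a set is $\omega_t(S)=\beta\|\mathbf F_t(S)\|_{\mathbf V_t^{-1}}$, where $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$. Note that $\omega_t(S)\le\beta$. Theorem 2 and Lemmas 10 and 11 of Abbasi-Yadkori et al. (2011) give the following.

**Proposition 1.** With probability at least $1-1/T$, we have $\|\hat{\mathbf w}_t-\mathbf w\|_{\mathbf V_t}\le\beta$ for all $t\le T$. Moreover, $\sum_{t\le T}\omega_t(S_t)^2\le2\beta^2d\ln(1+T)$ always holds.

### 2.3 A certificate of approximate optimality

For a distribution $p$ on $U$, draw $k$ items independently from $p$. Let $X_l$ be the set formed by the first $l$ draws, with $X_0=\emptyset$. Put $c_l=(1-1/k)^{k-l}$, with $c_k=1$, and define
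$$\boldsymbol\Phi(p)=\sum_{l=1}^k\frac{c_l}{l}\,\mathbb E\,\mathbf F(X_l),\qquad \mathbf g(p,u)=\sum_{l=1}^kc_l\,\mathbb E\big[\mathbf F(X_{l-1}+u)-\mathbf F(X_l)\big].$$

**Lemma 1.** The map $\boldsymbol\Phi$ is a polynomial in $p$, and the following hold.

1. Its derivative at $p$ in direction $\mathbf 1_u-p$ is $\mathbf g(p,u)$, and $\mathbb E_{u\sim p}\,\mathbf g(p,u)=\mathbf 0$.
2. If $o$ is uniform on a nonempty optimal set, then $\alpha_k\mathrm{OPT}-\mathbb Ef(X_k)\le\mathbb E_o\langle\mathbf w,\mathbf g(p,o)\rangle$.

The proof is in Appendix C.

## 3 The Tilted Hedge Algorithm

In this section we present `TH`. Its main component is a subroutine, `Plan`, which returns a set $S^+$ to exploit and a set $S^?$ to explore. The guarantee is that $S^+$ falls short of $\alpha_k\mathrm{OPT}$ by at most $\tilde O(d^2)$ times the width of $S^?$, on average.

**Algorithm overview.** Let $J=2d$, and let $\mathbf w_1,\dots,\mathbf w_J$ be the points $\hat{\mathbf w}\pm\sqrt d\,\beta\,\mathbf V^{-1/2}\mathbf e_i$ for $i\in[d]$. Their convex hull contains the confidence ellipsoid. Let $D=\lceil\ln(kT)/\ln J\rceil$, so that $kT\le J^D\le JkT$.

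`Plan` runs exponential weights over the experts $\mathcal A=[J]^D\times U$. An expert consists of a tuple of vertices and an item. For a tuple $a$ and a vector $\xi\in[0,1/J]^J$, define
$$Q_a(\xi)=\sum_{q=0}^D\frac{e_q(\xi_{a_1},\dots,\xi_{a_D})}{q!\binom Dq},$$
where $e_q$ is the elementary symmetric polynomial of degree $q$. We write $\partial_j$ for $\partial/\partial\xi_j$. Tilting a distribution $\pi$ on $\mathcal A$ by these polynomials gives a distribution on items:
$$p_\xi=\frac1{Z(\xi)}\sum_{a,u}\pi(a,u)Q_a(\xi)\mathbf 1_u,\qquad Z(\xi)=\sum_{a,u}\pi(a,u)Q_a(\xi).\tag{1}$$
The coordinates of $\xi$ are drawn independently from the density $\mu(x)\propto x^2(1/J-x)^2$ on $[0,1/J]$.

> **Algorithm 1: `Plan`**$(\mathbf F,\hat{\mathbf w},\mathbf V)$
>
> 1. Set $G=12k\sqrt d\,\beta$ and $M=\lceil2G^2T^2\ln|\mathcal A|\rceil$. Let $\pi_1$ be uniform on $\mathcal A$.
> 2. For $i=1,\dots,M$:
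>    - Draw $\xi^i$, and form $p_{\xi^i}$ from $\pi_i$ by (1).
>    - Draw $k$ items from $p_{\xi^i}$, with prefixes $X^i_0,\dots,X^i_k$.
>    - For each $u\in U$, compute $\hat{\mathbf g}_i(u)=\sum_lc_l\,[\mathbf F(X^i_{l-1}+u)-\mathbf F(X^i_l)]$.
>    - Set $P_i(a,u)=\sum_j\partial_jQ_a(\xi^i)\,\langle\mathbf w_j,\hat{\mathbf g}_i(u)\rangle$.
>    - Set $\pi_{i+1}\propto\pi_i\exp\big(G^{-1}\sqrt{2\ln|\mathcal A|/M}\;P_i\big)$.
> 3. Let $S^+$ maximize $\langle\hat{\mathbf w},\mathbf F(S)\rangle$ among the sets $X_k^i$.
> 4. Let $S^?$ have the largest width among all prefixes $X_l^i$. Return $(S^+,S^?)$.

> **Algorithm 2: `Tilted Hedge`**$(\gamma)$
>
> For $t=1,\dots,T$:
> 1. Compute $(S_t^+,S_t^?)=$ `Plan`$(\mathbf F_t,\hat{\mathbf w}_t,\mathbf V_t)$.
> 2. Play $S_t^?$ with probability $\gamma$, and $S_t^+$ otherwise.

**Technical challenges.** The usual analysis of greedy adds up $k$ marginal gains. If set values are known to accuracy $\varepsilon$, it therefore loses $k\varepsilon$. Running greedy at each vertex $\mathbf w_j$ does not avoid this loss. The vertices can have negative entries, in which case their objectives need not be submodular.

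`Plan` uses submodularity only for the true weights, through Lemma 1. That certificate is a derivative of $\boldsymbol\Phi$, whereas the feedback controls only values of $\boldsymbol\Phi$. The tilt makes the average payoff of the experts a divergence in $\xi$, and integration by parts then replaces derivatives by values. The part of the payoff common to all vertices cancels up to an error of $kJ^{-D}$. Polynomially many experts make this error negligible.

**Theoretical guarantees.** The following theorem is proved in Appendix A.

**Theorem 2.** Let $\Lambda=d^3\ln(2k)\ln T$ and $\gamma=\min\{1,\max\{\Delta,(\Lambda^2/T)^{1/3}\}\}$. Then the following hold.

1. `TH` uses $\mathrm{poly}(n,k,d,T)$ queries and time.
2. On every instance,
$$\mathrm{Reg}_\alpha(T)=O\Big(\min\big\{(\Lambda T)^{2/3},\ \Lambda\sqrt{T/\Delta}\big\}\Big).$$

For $\alpha=1-1/e$ this is $\tilde O(\min\{d^2T^{2/3},d^3\sqrt{kT}\})$. For any fixed smaller $\alpha$ it is $\tilde O(d^3\sqrt T)$. With exponentially many queries, the dependence on $\Delta$ disappears.

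**Proposition 3.** Some learner making $(dT+1)^dnk$ queries per round has $\mathrm{Reg}_\alpha(T)=O(d\sqrt T\ln T)$.

This is a standard optimism argument, given in Appendix C.

## 4 A Matching Lower Bound

We now show that efficient learners cannot improve the dependence on $T$ and $\Delta$ in Theorem 2.

**Construction overview.** Let $m=\lfloor d/2\rfloor$. The ground set consists of $2m$ groups $U_{j,\epsilon}$, for $j\in[m]$ and $\epsilon\in\{\pm1\}$, each with $k^3$ items. Two objects are hidden. The first is a uniform sign vector $\sigma\in\{\pm1\}^m$. The second is a set $H$, formed by independently choosing a uniform $\lfloor k/m\rfloor$-subset of each $U_{j,\sigma_j}$.

The *profile* $x=x(S)$ of a set has entries $x_{j,\epsilon}=|S\cap U_{j,\epsilon}|/k$. Define
$$s=\sum_{j,\epsilon}x_{j,\epsilon},\qquad z_j=m(x_{j,+1}-x_{j,-1}),\qquad A=\frac1m\sum_j\cos z_j,\qquad B=\frac1m\sum_j\sigma_j\sin z_j .$$
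There is one basis function per group. Apart from a truncation near $1$, function $(j,\epsilon)$ appears to the learner to be $1-e^{-s}(1+\eta^0_{j,\epsilon})$, where
$$\eta^0_{j,\epsilon}(x)=\delta\big[\cos(\epsilon z_j+1-s)-A^2+1-\cos1\big]\tag{2}$$
and $\delta$ is small. The weight vector is spread evenly over the coordinates $(j,\sigma_j)$. We modify these coordinates on sets that have large $|B|$ or many items of $H$. Queries are exponentially unlikely to find such sets without information about $\sigma$ or $H$.

The construction has three properties.

- The set $H$ has value almost $1$, and every feasible set that the learner can easily find has value at most $1-1/e-\Omega(\delta)$.
- At $s=1$, expression (2) does not depend on $\epsilon$. Playing such sets of full size therefore reveals nothing about $\sigma$.
- A smaller set gives a signal of size at most $\delta(1-s)$ and costs $\Omega(1-s)$ in regret.

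**Technical challenges.** The function $1-e^{-s}$ can conceal a set of value almost $1$, but it has no submodularity to spare along that set. A generic perturbation of size $\delta$ would force the hidden value down by order $\delta$, which would erase the gap. We show that a perturbation is harmless if it is nearly constant in the direction of $H$'s profile. The cosine in (2) is exactly constant in that direction, and so is $A^2+B^2$. The hidden modification turns $A^2$ into $A^2+B^2$ once $|B|$ is noticeable.

**Theoretical guarantees.** The following theorem is proved in Appendix B.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Suppose that $\Delta\le c/d^4$ and $d^{10}/c\le T\le e^{cd}$. Consider any randomized learner that makes at most $e^{cd}$ queries in total. Then there is an instance with a fixed ground set of at most $dk^3$ items, a fixed $\mathbf F$ and standard Gaussian noise on which
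$$\mathrm{Reg}_\alpha(T)\ge c\,\min\big\{d^{1/3}T^{2/3},\ \sqrt{T/\Delta}\big\}.$$

To compare the bounds, fix $b>0$ and take $\alpha=1-1/e$, $k=\lceil T^b\rceil$ and $d=\lceil\ln^2T\rceil$. For large $T$ the hypotheses hold, and every polynomial query budget is below $e^{cd}$. By Theorems 2 and 4, the optimal regret of efficient learners is then $T^{\min\{2/3,(1+b)/2\}}$ up to logarithmic factors. Proposition 3 gives $\tilde O(\sqrt T)$ on the same instances.

Theorem 4 concerns general submodular functions given by an oracle. It leaves open whether explicitly described subclasses, such as coverage functions, admit better rates.

# Appendix

## A Appendix for Section 3

We first record the properties of the polynomials $Q_a$. We then analyze `Plan` and deduce Theorem 2.

**Lemma 2.** For every $\xi\in[0,1/J]^J$, the following hold.

1. $1\le Q_a\le2$ and $\partial_jQ_a\ge0$.
2. $0\le Q_a-\sum_j\partial_jQ_a\le1/(kT)$.
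3. If $a_1,\dots,a_D$ are independent draws from a distribution $\theta$ on $[J]$, then $\mathbb E_a\,\partial_jQ_a=\theta_j\,\kappa(\xi)$, where $\kappa(\xi)=\sum_{q<D}\langle\theta,\xi\rangle^q/q!\in[1,2]$.

*Proof.* The polynomial $Q_a$ has nonnegative coefficients and constant term $1$. Its term of degree $q$ is at most $J^{-q}/q!$, and $e^{1/J}<2$. This proves part 1.

For part 2, use $\sum_j\partial_je_q=(D-q+1)e_{q-1}$ and
$$\frac{D-q+1}{q!\binom Dq}=\frac1{(q-1)!\binom D{q-1}}.$$
These give $Q_a-\sum_j\partial_jQ_a=\xi_{a_1}\cdots\xi_{a_D}/D!$, which lies in $[0,J^{-D}]$.

For part 3, differentiate $\mathbb E_aQ_a=\sum_{q\le D}\langle\theta,\xi\rangle^q/q!$. ∎

### A.1 Analysis of `Plan`

**Lemma 3.** Suppose that $\|\hat{\mathbf w}-\mathbf w\|_{\mathbf V}\le\beta$, and let $\Gamma=84d^2(1+\ln k)$. Then, with expectations over the randomness of `Plan`,
$$\alpha_k\mathrm{OPT}-\mathbb Ef(S^+)\le\Gamma\sqrt{\mathbb E\,\omega(S^?)^2}+3/T .$$

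*Proof.* Let $\bar\omega=(\mathbb E\,\omega(S^?)^2)^{1/2}$ and $\mathbf b_j=\mathbf w_j-\mathbf w$. By Cauchy–Schwarz, $|\langle\hat{\mathbf w}-\mathbf w,\mathbf F(S)\rangle|\le\omega(S)$ for every $S$. The vertices come in pairs symmetric about $\hat{\mathbf w}$, so
$$\sum_j\langle\mathbf b_j,\mathbf F(S)\rangle^2=2d\,\omega(S)^2+2d\,\langle\hat{\mathbf w}-\mathbf w,\mathbf F(S)\rangle^2\le4d\,\omega(S)^2.\tag{3}$$
In particular, $|\langle\mathbf w_j,\mathbf F(S)\rangle|\le1+2\sqrt d\beta\le3\sqrt d\beta$. Lemma 2 then gives $|P_i(a,u)|\le G$. By Lemma 8 and the choice of $M$, every distribution $\pi^*$ on $\mathcal A$ satisfies
$$\frac1M\sum_i\langle\pi^*,P_i\rangle\le\frac1M\sum_i\langle\pi_i,P_i\rangle+\frac1T.\tag{4}$$

*The right side of (4).* Fix $i$ and condition on $\pi=\pi_i$. Averaging over the sampled items gives
$$\mathbb E\langle\pi,P_i\rangle=\mathbb E_\xi\sum_{j,a,u}\pi(a,u)\,\partial_jQ_a\,\langle\mathbf w+\mathbf b_j,\mathbf g(p_\xi,u)\rangle .$$
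Consider first the terms containing $\mathbf w$. If $\sum_j\partial_jQ_a$ were replaced by $Q_a$, their sum would be $Z\,\mathbb E_{u\sim p_\xi}\langle\mathbf w,\mathbf g(p_\xi,u)\rangle$, which is $0$ by Lemma 1. Since $|\langle\mathbf w,\mathbf g\rangle|\le k$, Lemma 2 shows that these terms contribute at most $1/T$.

For the terms containing $\mathbf b_j$, differentiate (1) to obtain
$$Z\,\partial_jp_\xi=\sum_{a,u}\pi(a,u)\,\partial_jQ_a\,(\mathbf 1_u-p_\xi).$$
Put $\Psi_j(\xi)=\langle\mathbf b_j,\boldsymbol\Phi(p_\xi)\rangle$. By Lemma 1 and the chain rule, these terms equal $\sum_j\mathbb E[Z\,\partial_j\Psi_j]$. The density $\mu$ vanishes at both endpoints. Integration by parts therefore gives
$$\sum_j\mathbb E[Z\,\partial_j\Psi_j]=-\sum_j\mathbb E\Big[\Big(\partial_jZ+Z\,\frac{\mu'(\xi_j)}{\mu(\xi_j)}\Big)\Psi_j\Big].\tag{5}$$
We have $0\le\partial_jZ\le Z\le2$, and direct integration gives $\int(\mu')^2/\mu=40J^2$. So each coefficient of $\Psi_j$ in (5) has $L^2$ norm at most $2+2\sqrt{40}\,J\le14J$. Also, (3) and the triangle inequality give
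$$\Big(\sum_j\Psi_j(\xi)^2\Big)^{1/2}\le2\sqrt d\,(1+\ln k)\;\mathbb E\big[\max_l\omega(X_l^i)\,\big|\,\pi,\xi\big].$$
Now average over $\pi_i$. Apply Cauchy–Schwarz jointly over $j$ and the randomness, followed by Jensen's inequality and $\omega(X^i_l)\le\omega(S^?)$. This yields
$$\mathbb E\langle\pi_i,P_i\rangle\le14J^{3/2}\cdot2\sqrt d\,(1+\ln k)\,\bar\omega+\frac1T\le80d^2(1+\ln k)\,\bar\omega+\frac1T.\tag{6}$$

*The left side of (4).* Since $\|\mathbf V^{1/2}(\mathbf w-\hat{\mathbf w})\|_1\le\sqrt d\beta$, we can write $\mathbf w=\sum_j\theta_j\mathbf w_j$ for a distribution $\theta$. Let $\pi^*$ draw $a$ from $\theta^{\otimes D}$ and, independently, a uniform item $o$ of a nonempty optimal set. By Lemma 2,
$$\langle\pi^*,P_i\rangle=\kappa(\xi^i)\,\mathbb E_o\langle\mathbf w,\hat{\mathbf g}_i(o)\rangle .$$
Conditioning on $(\pi_i,\xi^i)$ and applying Lemma 1 gives
$$\mathbb E\langle\pi^*,P_i\rangle\ge\mathbb E\big[\kappa(\xi^i)\big(\alpha_k\mathrm{OPT}-f(X_k^i)\big)\big].$$
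The choice of $S^+$ ensures that $f(X_k^i)\le f(S^+)+2\omega(S^?)$.

Let $L=\alpha_k\mathrm{OPT}-f(S^+)\in[-1,1]$ and $\bar\kappa=\frac1M\sum_i\kappa(\xi^i)\in[1,2]$. The $\xi^i$ are independent, so $\mathbb E|\bar\kappa-\mathbb E\bar\kappa|\le M^{-1/2}\le1/T$. Hence
$$\frac1M\sum_i\mathbb E\langle\pi^*,P_i\rangle\ge\mathbb E[\bar\kappa L]-4\bar\omega\ge\mathbb E\bar\kappa\cdot\mathbb EL-\frac1T-4\bar\omega.\tag{7}$$
Combining (4), (6) and (7) gives $\mathbb E\bar\kappa\cdot\mathbb EL\le\Gamma\bar\omega+3/T$. The right side is nonnegative and $\mathbb E\bar\kappa\ge1$, so the lemma follows. ∎

### A.2 Proof of Theorem 2

There are at most $2dkTn$ experts, and $M$ is polynomial. Each iteration makes at most $kn$ queries. The values $Q_a$ and $\partial_jQ_a$ can be computed in polynomial time by the usual recursion for elementary symmetric polynomials. This proves part 1.

Let $\mathbb E_t$ condition on the earlier rounds and on $\mathbf F_t$. Suppose that $\|\hat{\mathbf w}_t-\mathbf w\|_{\mathbf V_t}\le\beta$. Rewards have nonnegative means and $f_t(S_t^+)\le\mathrm{OPT}_t$, so $\mathbb E_tf_t(S_t)\ge\mathbb E_tf_t(S_t^+)-\gamma\,\mathrm{OPT}_t$. We also have $\mathbb E_t\,\omega_t(S_t)^2\ge\gamma\,\mathbb E_t\,\omega_t(S_t^?)^2$. Lemma 3 gives
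$$\mathbb E_t[\alpha\,\mathrm{OPT}_t-f_t(S_t)]\le(\gamma-\Delta)\,\mathrm{OPT}_t+\Gamma\sqrt{\mathbb E_t\,\omega_t(S_t)^2/\gamma}+3/T .$$
By Proposition 1, rounds in which the confidence bound fails contribute at most $1$ in total expectation. Summing over $t$, and using Cauchy–Schwarz with Proposition 1, we get
$$\mathrm{Reg}_\alpha(T)\le(\gamma-\Delta)T+\Gamma\beta\sqrt{2dT\ln(1+T)/\gamma}+4=(\gamma-\Delta)T+O\big(\Lambda\sqrt{T/\gamma}\big).$$

If $\Delta\ge(\Lambda^2/T)^{1/3}$, then $\gamma=\Delta$ and the bound is $O(\Lambda\sqrt{T/\Delta})$, which is the smaller term in the theorem. Otherwise the smaller term is $(\Lambda T)^{2/3}$. If $\Lambda^2\le T$, the choice $\gamma=(\Lambda^2/T)^{1/3}$ attains it. If $\Lambda^2>T$, then trivially $\mathrm{Reg}_\alpha(T)\le T\le(\Lambda T)^{2/3}$. ∎

## B Appendix for Section 4

Section B.1 shows how to hide a valuable set inside a perturbation of $1-e^{-s}$. Section B.2 defines the instances, and Section B.3 proves Theorem 4.

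For a nonnegative vector, $|\cdot|$ denotes the sum of its entries. We write $\partial_v$ for the derivative in direction $v$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.

### B.1 Planting a hidden set

Call a smooth function *admissible* if it is nonnegative, all its first partial derivatives are nonpositive, and all its second partial derivatives are nonnegative.

**Lemma 4.** There are absolute constants $c_0\in(0,1/10)$ and $C_0\ge1$ with the following property. Let $v$ be a probability vector, and let $0<\tau,\nu\le c_0$. Let $\eta$ be smooth, with $|\partial_v\eta|\le\nu$, and with $\eta$ and its partial derivatives up to order three bounded in absolute value by $c_0$. Then $e^{-|x|}(1+\eta(x))$ is admissible. Moreover, there is an admissible function $R(x,y)$ on $\{x\ge0,\ 0\le y\le v\}$ such that:

1. $R(x,y)=e^{-|x+y|}(1+\eta(x+y))$ whenever $|y|\le\tau$;
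2. $R(0,y)\le C_0(\nu+\tau)$ whenever $|y|\ge1-\tau$.

*Proof.* Every partial derivative of $e^{-|x|}(1+\eta)$ of order $q\le2$ equals $(-1)^qe^{-|x|}(1+O(c_0))$. This gives the first claim. Here and below, implied constants are absolute and do not depend on $c_0$.

Put $r=|y|$. We construct $R$ in the form $e^{-|x|}W(x,y)$. For each coordinate $g$, let $\mathcal L_g=1-\partial/\partial x_g$ and $\mathcal D_g=\partial/\partial y_g$. Admissibility of $R$ means that the following are nonnegative for all $g,g'$:
$$W,\quad\mathcal L_gW,\quad\mathcal L_g\mathcal L_{g'}W,\qquad-\mathcal D_gW,\quad-\mathcal L_{g'}\mathcal D_gW,\qquad\mathcal D_g\mathcal D_{g'}W.\tag{8}$$
Define
$$W_0=e^{-r}\big(1+\eta(x+y)\big),\qquad W_1=\sum_g(v_g-y_g)\big(1+\zeta_g(x)\big),$$
where $\zeta_g=\eta-\partial_g\eta+\partial_v\eta$. Each $\zeta_g$ and its partial derivatives up to order two are bounded by $3c_0$.

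Expanding the sum gives
$$W_1=(1-r)(1+\eta(x))+\sum_gy_g\,\partial_g\eta(x)-r\,\partial_v\eta(x).$$
The first two terms are the first-order Taylor polynomial of $W_0$ in $y$ at $0$. Thus
$$W_0-W_1=r\,\partial_v\eta(x)+E(x,y),$$
where $E$ is the Taylor remainder. All partial derivatives of $W_0$ up to order three are $O(1)$, and $r$ is the $\ell_1$ norm of $y$. Hence $E=O(r^2)$, $\mathcal D_gE=O(r)$ and $\mathcal D_g\mathcal D_{g'}E=O(1)$. The first two bounds also hold with $\partial E/\partial x_{g'}$ in place of $E$. The second $x$-derivatives of $W_0$ and $W_1$ are $O(c_0)$ directly from their definitions.

Let $\Xi=\chi(r/\tau)(W_0-W_1)$, which vanishes for $r\ge3\tau$. By the product rule and the bounds above:

- $\Xi$ and its first and second $x$-derivatives are $O(c_0)$;
- $\mathcal D_g\Xi$ and its first $x$-derivatives are $O(c_0)$;
- $|\mathcal D_g\mathcal D_{g'}\Xi|\le K(1+\nu/\tau)$ for an absolute constant $K\ge1$.

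Choose a smooth function $h$ with $h(0)=h'(0)=0$ whose second derivative is supported in $[\tau,4\tau]$, takes values in $[0,1+\nu/\tau]$, and equals $1+\nu/\tau$ on $[2\tau,3\tau]$. Then $h=0$ on $[0,\tau]$ and $0\le h'\le3(\nu+\tau)$. Set
$$W=W_1+\Xi+Kh(r).$$

We check the three groups of quantities in (8), taking $c_0$ small in terms of $K$.

*First group.* The term $W_1$ contributes at least $(1-r)/2$, because $y\le v$. The term $Kh$ contributes a nonnegative amount. The term $\Xi$ contributes $O(c_0)$, and only when $r\le3\tau<1/2$. So these quantities are nonnegative.

*Second group.* Both quantities equal $1+O(Kc_0)$, which is positive.

*Last quantity.* For $r\le2\tau$, we have $W=W_0+Kh$, where $\mathcal D_g\mathcal D_{g'}W_0=e^{-r}(1+O(c_0))>0$ and $h''\ge0$. For $r\ge2\tau$, note that $W_1$ is affine in $y$. On $[2\tau,3\tau]$, the term $Kh''$ dominates $|\mathcal D_g\mathcal D_{g'}\Xi|$. Beyond $3\tau$, only $Kh''\ge0$ remains.

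Finally, $W=W_0$ for $r\le\tau$, which is property 1. For $r\ge1-\tau$, we have $W=W_1+Kh\le2\tau+3K(\nu+\tau)$, which gives property 2. ∎

### B.2 The instances

For $\rho\in(0,1)$, let $\psi(B)=B^2(1-\chi(|B|/\rho))$. This function is smooth, vanishes for $|B|\le2\rho$, and lies in $[0,1]$ for $|B|\le1$. It satisfies $|2B-\psi'(B)|\le C_1\rho$ for an absolute constant $C_1$. Fix an absolute constant $\rho$ with $C_0C_1\rho\le1/40$, and let $C_2=40(1+8C_0)$. Set
$$\tau=\frac mk,\qquad\delta_1=\Big(\frac{\rho^2m}{6T}\Big)^{1/3},\qquad\delta=\max\{\delta_1,C_2m\Delta\},\qquad\lambda=\Big(\frac{\delta_1}{\delta}\Big)^{3/2}\le1 .$$
Since $\tau\le8m\Delta$, we have
$$\Delta+C_0\tau\le\delta/40.\tag{9}$$
The constant $c$ of Theorem 4 is chosen last. When it is small, the hypotheses of the theorem make $m$ and $k$ larger than any prescribed constant, and they make $\delta m^3$ and $\tau$ smaller than any prescribed constant.

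Let $v$ be the probability vector with mass $1/m$ on each coordinate $(j,\sigma_j)$, and define
$$\eta_j^\sigma=\eta^0_{j,\sigma_j}-\delta\,\psi(B).$$
Both $\eta^0_{j,\epsilon}$ and $\eta^\sigma_j$ vanish at $x=0$. They and their partial derivatives up to order three are $O(\delta m^3)$, and hence at most $c_0$ in absolute value.

We have $\partial_vs=1$ and $\partial_vz_j=\sigma_j$. It follows that $\partial_v(\sigma_jz_j-s)=0$, $\partial_vA=-B$ and $\partial_vB=A$. Therefore
$$|\partial_v\eta_j^\sigma|=\delta\,|A|\,|2B-\psi'(B)|\le\nu:=C_1\rho\delta .$$
So Lemma 4 applies to $\eta_j^\sigma$ and supplies a function $R_j$. Its first claim uses only the bounds on the partial derivatives, and so it also applies to $\eta^0_{j,\epsilon}$.

We define three bases, each indexed by the pairs $(j,\epsilon)$. If $d$ is odd, we add a zero coordinate.

- $\mathbf F^0$ has coordinates $\min\{1-\tau,\ 1-e^{-s}(1+\eta^0_{j,\epsilon}(x(S)))\}$.
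- $\mathbf F^\sigma$ is the same, except that coordinate $(j,\sigma_j)$ uses $\eta_j^\sigma$.
- $\mathbf F^{\sigma,H}$ is the same, except that coordinate $(j,\sigma_j)$ is $\min\{1-\tau,\ 1-R_j(x(S\setminus H),x(S\cap H))\}$.

Adding an item increases one argument of an admissible function by $1/k$. Each coordinate is therefore monotone and submodular before truncation, and truncation by a constant preserves both properties. All coordinates vanish on $\emptyset$ and lie in $[0,1]$.

Let $\mathbf w^\sigma$ put weight $\lambda/m$ on each coordinate $(j,\sigma_j)$. Let $\mathbf w^0$ put weight $\lambda/(2m)$ on every coordinate $(j,\epsilon)$. The hard instance is $\mathcal I^{\sigma,H}=(\mathbf F^{\sigma,H},\mathbf w^\sigma)$. We compare it with $\mathcal I^\sigma=(\mathbf F^\sigma,\mathbf w^\sigma)$ and $\mathcal I^0=(\mathbf F^0,\mathbf w^0)$, whose objectives we denote by $f^\sigma$ and $f^0$.

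**Lemma 5.** Let $\mathrm{OPT}$ be the optimum of $\mathcal I^{\sigma,H}$. For every $S$ with $|S|\le k$, the following hold.

1. $\alpha\,\mathrm{OPT}-f^\sigma(S)\ge\lambda\big[\delta/10+(1-s)/11-\delta\,\mathbb 1\{|B|>2\rho\}\big]$.
2. If $|B|\le2\rho$, then $|f^\sigma(S)-f^0(S)|\le\lambda\delta(1-s)$.

*Proof.* For $s\le1$, the truncations in $\mathbf F^0$ and $\mathbf F^\sigma$ are inactive. The addition formula for the cosine gives $f^\sigma(S)=\lambda[1-e^{-s}(1+\delta\Theta)]$, where
$$\Theta=A\cos(1-s)-B\sin(1-s)-A^2-\psi(B)+1-\cos1 .$$
The same formula with $B=0$ gives $f^0(S)$. This proves part 2.

Since $\cos z\ge1-|z|$, we have $A\ge1-s\ge0$, and so $A-A^2\ge0$. Writing $I=\mathbb 1\{|B|>2\rho\}$, we obtain $\Theta\ge0.45-2(1-s)-I$. As $\delta\le1/8$, this implies $1+\delta\Theta\ge1/2$. Using $e^{1-s}\ge1+(1-s)$,
$$e^{-s}(1+\delta\Theta)\ge e^{-1}\Big[1+\delta\Theta+\frac{1-s}2\Big]\ge e^{-1}\Big[1+0.45\,\delta-\delta I+\frac{1-s}4\Big].$$

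The set $H$ is feasible and $|x(H)|\ge1-\tau$. Lemma 4 therefore gives $\mathrm{OPT}\ge\lambda(1-C_0(\nu+\tau))$. We also have $\alpha\ge1-1/e-\Delta$ and $C_0\nu\le\delta/40$. Together with (9), this yields
$$\alpha\,\mathrm{OPT}\ge\lambda(1-1/e-\delta/20).$$
Part 1 follows because $0.45/e-1/20>1/10$ and $1/(4e)>1/11$. ∎

### B.3 Proof of Theorem 4

Call a set *named* if the learner queries it or plays it. At most $N=2e^{cd}$ sets are named in a run. We first show that $H$ stays hidden, even from a learner that knows $\sigma$.

**Lemma 6.** For each $\sigma$, the learner's expected total reward on $\mathcal I^{\sigma,H}$, averaged over $H$, exceeds its expected total reward on $\mathcal I^\sigma$ by at most $\lambda\delta T/40$.

*Proof.* We claim that every fixed $S$ satisfies $\Pr_H[\mathbf F^{\sigma,H}(S)\ne\mathbf F^\sigma(S)]\le2^{-m}$.

Suppose first that $s\ge1+\ln(2/\tau)$. We have $R_j(x,y)\le R_j(x,0)\le2e^{-|x|}$ and $|x(S\setminus H)|\ge s-1$. So both bases equal $1-\tau$ in each coordinate $(j,\sigma_j)$, and they agree on $S$.

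Otherwise, $|S|\le k(1+\ln(2k))\le k^2/2$. By property 1 of Lemma 4, the bases can differ only if $|S\cap H|>m$. Any $m$ given items all lie in $H$ with probability at most $k^{-2m}$. A union bound gives probability at most $|S|^mk^{-2m}\le2^{-m}$, which proves the claim.

Now run the learner on both instances with the same random choices and the same noise. The run on $\mathcal I^\sigma$ does not depend on $H$. The two runs coincide unless it names a set on which the bases differ, which has probability at most $N2^{-m}$. For small $c$ this is at most $\delta/40$, because $\delta\ge T^{-1/3}\ge e^{-cd}$. Mean rewards lie in $[0,\lambda]$, so the lemma follows. ∎

From now on, $\mathbb P$ and $\mathbb E$ refer to the run on $\mathcal I^\sigma$ with uniform $\sigma$. Let $\mathcal E$ be the event that some named set has $|B|>2\rho$. Let
$$\mathcal X=\mathbb E\sum_{t=1}^T\big(1-|S_t|/k\big)$$
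measure the learner's use of small sets.

**Lemma 7.** $\mathbb P(\mathcal E)\le\big(\lambda^2\delta^2\mathcal X/2+\ln2\big)/(\rho^2m)$.

*Proof.* Let $\mathbb P_0$ describe the run on $\mathcal I^0$ together with an independent uniform $\sigma$. Under $\mathbb P_0$, the named sets are independent of $\sigma$. Hoeffding's inequality and a union bound give, for small $c$,
$$\mathbb P_0(\mathcal E)\le2Ne^{-2\rho^2m}\le e^{-\rho^2m}.$$

In both experiments, stop as soon as a set with $|B|>2\rho$ is named, before any answer for it is returned. Consider the joint law of $\sigma$, the learner's random choices and the stopped transcript. These determine whether $\mathcal E$ occurs.

Before stopping, the oracles $\mathbf F^\sigma$ and $\mathbf F^0$ give identical answers. By Lemma 5, the means of the Gaussian rewards in round $t$ differ by at most $\lambda\delta(1-|S_t|/k)$. The chain rule bounds the Kullback–Leibler divergence of the first stopped law from the second by $\lambda^2\delta^2\mathcal X/2$. By data processing, this divergence is at least
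$$\mathbb P(\mathcal E)\ln\frac1{\mathbb P_0(\mathcal E)}-\ln2 .$$
Rearranging proves the lemma. ∎

*Proof of Theorem 4.* By Lemmas 5 and 6, the regret on $\mathcal I^{\sigma,H}$, averaged over $\sigma$ and $H$, is at least
$$\lambda\Big[\frac{\delta T}{10}-\frac{\delta T}{40}+\frac{\mathcal X}{11}-\delta T\,\mathbb P(\mathcal E)\Big].$$
Our parameters satisfy $\lambda^2\delta^3T=\rho^2m/6$, and $\ln2/(\rho^2m)\le1/40$ because $m$ is large. Lemma 7 therefore gives
$$\delta T\,\mathbb P(\mathcal E)\le\frac{\mathcal X}{12}+\frac{\delta T}{40}.$$
So the average regret is at least
$$\frac{\lambda\delta T}{20}=\frac1{20}\sqrt{\frac{\rho^2mT}{6\delta}}=\frac1{20}\min\bigg\{\Big(\frac{\rho^2m}6\Big)^{1/3}T^{2/3},\ \rho\sqrt{\frac T{6C_2\Delta}}\bigg\}.$$
Some pair $(\sigma,H)$ attains at least this average. Taking $c$ small enough completes the proof. ∎

## C Technical Lemmas and Remaining Proofs

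**Lemma 8** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). Let $P_1,\dots,P_M\in[-G,G]^{\mathcal A}$ be any sequence. Let $\pi_1$ be uniform, and let $\pi_{i+1}\propto\pi_i\exp(G^{-1}\sqrt{2\ln|\mathcal A|/M}\,P_i)$. Then every distribution $\pi^*$ on $\mathcal A$ satisfies
$$\sum_i\langle\pi^*-\pi_i,P_i\rangle\le G\sqrt{2M\ln|\mathcal A|}.$$

**Proof of Lemma 1.** The quantity $\mathbb E\,\mathbf F(X_l)$ is a symmetric $l$-linear form evaluated at $(p,\dots,p)$. Its derivative in direction $\mathbf 1_u-p$ is therefore $l\,\mathbb E[\mathbf F(X_{l-1}+u)-\mathbf F(X_l)]$. This averages to zero over $u\sim p$, which proves part 1.

Let $\varepsilon_l=\mathbb E[f(X_{l-1}+o)-f(X_l)]$. Since $\mathbf w\ge0$, the function $f$ is monotone and submodular. Hence $\mathrm{OPT}-f(X)\le k\,\mathbb E_o[f(X+o)-f(X)]$ for every set $X$. Taking $X=X_{l-1}$ gives
$$\mathrm{OPT}-\mathbb Ef(X_l)\le(1-1/k)\big(\mathrm{OPT}-\mathbb Ef(X_{l-1})\big)+\varepsilon_l .$$
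Unrolling from $f(X_0)=0$ yields $\mathrm{OPT}-\mathbb Ef(X_k)\le(1-\alpha_k)\mathrm{OPT}+\sum_lc_l\varepsilon_l$, which is part 2. ∎

**Proof of Proposition 3.** In each round, run greedy for every weight vector in $[0,1]^d$ whose entries are multiples of $1/(dT)$. Among the resulting sets, play one that maximizes $\langle\hat{\mathbf w}_t,\mathbf F_t(S)\rangle+\omega_t(S)$.

Rounding $\mathbf w$ down to the grid lowers every value by at most $1/T$ and raises none. So some candidate has true value at least $\alpha_k\mathrm{OPT}_t-1/T$. On the event of Proposition 1, the played set is worse than this candidate by at most $2\omega_t(S_t)$. Summing over rounds gives
$$\mathrm{Reg}_\alpha(T)\le2\beta\sqrt{2dT\ln(1+T)}+2=O(d\sqrt T\ln T).\qquad∎$$
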